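# WHERE SCHEDULE-FREE ENDS: A SHARP FORGETTING THRESHOLD FOR SCALE-INVARIANT LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent schedule-free (SF) optimizers forget their pending update at a rate $\lambda_P$, alongside weight decay $\lambda_X$. We study when their output converges on scale-invariant losses. We assume a base optimizer without momentum and a stable manifold of minimizers along which noise moves the weights. Our negative results also require the normalized minimizers to lie in a hyperplane that misses the origin.

For learning rates $\eta t^{-\gamma}$ with $0<\gamma<1$, we prove a **sharp threshold at $\gamma\lambda_P=2\lambda_X$**. Above it, the output converges locally. Below it, on runs whose gradient evaluation points approach the minimizers, the output loss almost surely ends above a **floor that depends on neither $\eta$ nor the overall strength of decay**. For isotropic noise, we identify the limit points below the threshold as critical points of an explicit free energy, in which all hyperparameters enter through one number.

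For the online rule ORA with base updates orthogonal to the weights, the **threshold is $\lambda_P=2\lambda_X$**. Below it, the output and the gradient evaluation points almost surely cannot both approach the minimizers. Above it, ORA converges locally under a mild bound on the noise covariance.

## 1 INTRODUCTION

An anytime optimizer should keep approaching the optimum for as long as it runs. SF methods try to achieve this by reporting an average of their iterates (Defazio et al., 2024). Anonymous (2027) observes that this average can deteriorate, and proposes ORA, which sets the learning rate from the pending update. That work compares methods through the limiting loss of a fitted scaling law. Under ORA, the fitted limit barely changes with the peak learning rate, but it does change with the forgetting rate $\lambda_P$.

What determines the limiting loss, and does ORA reach the optimum? The theory in Anonymous (2027) treats a deterministic aligned model without weight decay. We answer both questions in a setting with noise, weight decay, forgetting, and scale invariance, the standard idealization of a normalized network.

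On a scale-invariant loss, weight decay shrinks the weights until noise resists it. At that scale, diffusion along the minimizers and the pull of forgetting have comparable strength, however small the learning rate is. The output then averages over a region of the manifold whose size does not shrink.

We turn this observation into three results, under the assumptions of Section 2. Theorem 1 gives a loss floor when $\gamma\lambda_P<2\lambda_X$ and local convergence when $\gamma\lambda_P>2\lambda_X$. **If $\lambda_P<2\lambda_X$, one floor applies to every schedule $\eta t^{-\gamma}$ with $0<\gamma<1$.** Theorem 2 locates the output exactly for isotropic noise. Theorem 3 gives the threshold for the unmodified ORA rule with tangent updates. The main language model runs of Anonymous (2027) use $\lambda_P\le\lambda_X$, which is below both thresholds.

**Relation to prior work.** Apte et al. (2026) find that the choice $\lambda_P=\lambda_X$ stabilizes long SF runs, and prove that it bounds the iterates. Chae & Kim (2026) prove nonconvex guarantees for the gradient evaluation points. Dereich & Kassing (2023) prove a central limit theorem for Polyak–Ruppert averaging near a manifold of minimizers when $3/4<\gamma<1$. Theorem 1 shows that even these exponents can fail under scale invariance and weight decay.

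The equilibrium of the weight norm is well known (van Laarhoven, 2017; Li et al., 2020). The closest analysis is by Li et al. (2022b), who study the diffusion of unaveraged SGD along the minimizers of a scale-invariant loss. Our problem adds feedback from the average and, for ORA, from the learning rate. We borrow the limit map of Katzenberger (1991) and Li et al. (2022a), the occupation measures of Kurtz (1992), and the nonconvergence strategy of Pemantle (1990). Our free energy resembles those of self-interacting diffusions (Benaïm & Raimond, 2005) and Entropy-SGD (Chaudhari et al., 2017).

## 2 Pending Updates on a Scale-Invariant Loss

Fix $\beta\in(0,1)$ and let $\alpha=1-\beta$. Following Anonymous (2027), we describe SF by its output $X_t$ and pending update $P_t$. The base optimizer computes a direction $U_t$ at $Y_t=X_t+\alpha P_t$, and

$$\begin{aligned}D_t&=U_t+\lambda_XX_t+\lambda_PP_t,\\ X_{t+1}&=X_t+c_t(P_t-\eta_tD_t),\qquad P_{t+1}=(1-c_t)(P_t-\eta_tD_t).\end{aligned}\tag{1}$$

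We assume $tc_t\to1$, as for the standard SF weights, and $\lambda_P>\alpha\lambda_X>0$. Set

$$\omega=\lambda_X/\lambda_P,\qquad r_*=1-\alpha\omega\in(0,1),\qquad \kappa_t=c_t/(\alpha+\beta c_t).$$

Then (1) gives

$$\begin{aligned}X_{t+1}&=(1-\kappa_t)X_t+\kappa_tY_{t+1},\\ Y_{t+1}&=Y_t+\beta c_tP_t-(\alpha+\beta c_t)\eta_tD_t,\qquad D_t=U_t+\tfrac{\lambda_P}{\alpha}(Y_t-r_*X_t).\end{aligned}\tag{2}$$

**The loss and the base optimizer.** Write $\hat y=y/\|y\|$. The loss $f$ is smooth on $\mathbb R^d\setminus\{0\}$, satisfies $f(y)=f(\hat y)$, and has minimum $f^*$. Let $\Gamma$ be a connected component of its minimizers on the unit sphere. We assume that $\Gamma$ is a compact smooth manifold without boundary, and write $\mathcal C=\{y\neq0:\hat y\in\Gamma\}$.

We take $\|U_t\|=1$ and $Y_t\ne0$. Given the past $\mathcal F_t$, the law of $U_t$ depends only on $\hat Y_t$. Its mean $m$ is smooth near $\Gamma$, and its second moment matrix $\Sigma$ is continuous there. We call the updates *tangent* if $U_t\perp Y_t$ always.

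**Assumption 1.** For unit vectors $u$ near $\Gamma$, the following hold.

- (a) *Stability.* We have $m=0$ on $\Gamma$. Both $f(u)-f^*$ and $\langle\nabla f(u),m(u)\rangle$ are at least a positive constant times $\operatorname{dist}(u,\Gamma)^2$.
- (b) *Small radial component.* We have $\langle m(u),u\rangle=O(\operatorname{dist}(u,\Gamma)^3)$ and $\sigma_{\rm r}^2:=\max_{\Gamma}u^\top\Sigma(u)u<1/2$.
- (c) *Noise along the minimizers.* Let $\Phi(y)$ be the limit of the flow $\dot y=-\|y\|m(\hat y)$. With $\Psi=\Phi/\|\Phi\|$ and $\Pi=D\Psi$, we have $\operatorname{tr}(\Pi\Sigma\Pi^\top)>0$ on $\Gamma$.

Tangent updates satisfy (b) automatically. Our negative results also use a geometric condition:

$$\text{there is } e\in\mathbb R^d\text{ with }\langle e,u\rangle=1\text{ for every unit minimizer }u.\tag{3}$$

This holds when the minimizers differ by symmetries that fix some nonzero part of the weights. An example is

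$$f(W)=\left\|\frac{w}{\|W\|_F}-w_\star\right\|^2+\left\|\frac{V^\top V}{\|W\|_F^2}-G_\star\right\|_F^2,\qquad W=\begin{pmatrix}w^\top\\ V\end{pmatrix},$$

where $w_\star\ne0$, $G_\star\succeq0$, $\|w_\star\|^2+\operatorname{tr}G_\star=1$, and $V$ has $\operatorname{rank}G_\star\ge2$ rows.

The optimizer is *isotropic* if $\Sigma=I/d$ on $\Gamma$ and $m=a\nabla f+O(\operatorname{dist}(\cdot,\Gamma)^3)$ for some $a>0$. Muon without momentum is isotropic under isotropic Gaussian gradient noise. Normalized SGD with Gaussian noise orthogonal to the weights has tangent updates. Appendix A.2 checks these examples.

**Local convergence.** Let $\mathcal E=\{\operatorname{dist}(\hat Y_t,\Gamma)\to0\}$. An event is *locally attained* if there are nonempty open sets $\Omega_N$ of states such that, for runs started in $\Omega_N$ at step $N$, its probability tends to one uniformly as $N\to\infty$.

## 3 When Learning Rate Decay Fails

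### 3.1 A Sharp Threshold

Let $\eta_t=\eta t^{-\gamma}$ with $0\le\gamma<1$, and define

$$\boxed{\rho=\frac{1-\alpha\lambda_X/\lambda_P}{1-\alpha\gamma/2}.}\tag{4}$$

Thus $\rho<1$ exactly when $\gamma\lambda_P<2\lambda_X$. Let $\mathcal N$ be the fixed neighborhood of $\Gamma$ defined in Appendix A.1.

**Theorem 1** (Loss floor and threshold). *Suppose Assumption 1 and (3) hold. There is a nonincreasing function $b:(0,1)\to(0,\infty)$, determined by $f$, $\Gamma$, and the law of the base update, with the following properties.*

- ***Below the threshold.*** *If $\gamma>0$ and $\rho<1$, then almost surely on $\mathcal E$,*
$$\liminf_{t\to\infty}f(X_t)\ge f^*+b(\rho).\tag{5}$$
*If also $\gamma>2\sigma_{\rm r}^2$, then $\mathcal E$ is locally attained.*
- ***Constant learning rates.*** *Let $\gamma=0$, fix $\beta$ and $\omega$, and suppose the updates are tangent. For all sufficiently small $\eta\lambda_P$, (5) holds almost surely on the event that $\hat Y_t$ eventually stays in $\mathcal N$.*
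- ***Above the threshold.*** *If $\rho>1$, then $\mathcal E\cap\{f(X_t)\to f^*\}$ is locally attained.*

When $\lambda_P<2\lambda_X$, we have $\rho\le r_*/(1-\alpha/2)<1$ for all $\gamma$. This gives a common floor for all these schedules.

**Why the learning rate drops out.** Put $\tau_t=\lambda_P\eta_t$ and $\ell_t=(1/\alpha-\gamma/2)/t$. We measure the weights on the noise scale $s_t=\alpha\sqrt{\eta_t/(2\lambda_P)}$ by setting

$$y_t=Y_t/s_t,\qquad z_t=r_*X_t/s_t.$$

Since $s_t/s_{t+1}=1+\gamma/(2t)+O(t^{-2})$, iteration (2) becomes

$$\begin{aligned}y_{t+1}-y_t&=\tau_t(z_t-y_t)-\sqrt{2\tau_t}\,U_t+O\big((1+\|y_t\|+\|z_t\|)/t\big),\\ z_{t+1}-z_t&=\ell_t(\rho y_{t+1}-z_t)+o(\ell_t)(\|y_{t+1}\|+\|z_t\|).\end{aligned}\tag{6}$$

The learning rate now only controls how quickly $y_t$ reaches equilibrium around $z_t$. If $\rho<1$, then $z_t$ stays bounded, so this equilibrium keeps a positive angular spread. Under (3), the mean of such a distribution is not a minimizer.

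### 3.2 The Exact Limit

Let $\nu$ be the measure on $\Gamma$ with density $\det(\nabla_\perp^2f)^{-1/2}$, where $\nabla^2_\perp f$ is the Hessian normal to $\Gamma$ within the sphere. For $y=Ru\in\mathcal C$, let $\Lambda(dy)=R^{d-1}dR\,\nu(du)$. Define

$$\boxed{F_\rho(z)=\frac{\|z\|^2}{2\rho}-\frac1d\log\int_{\mathcal C}e^{\,d\langle z,y\rangle-d\|y\|^2/2}\,\Lambda(dy).}\tag{7}$$

**Theorem 2** (Limit of the output). *Suppose Assumption 1 holds, the optimizer is isotropic, $0<\gamma<1$, and $\rho<1$. Almost surely on $\mathcal E$, the sequence $z_t$ is bounded and all its limit points are critical points of $F_\rho$.*

Under (3) these critical points are nonzero, so every limiting loss is the value of $f$ at one of them. The hyperparameters $\eta,\gamma,\beta,\lambda_X,\lambda_P$ affect this set of values only through $\rho$.

**Corollary 1** (An explicit solution). *Fix $\rho\in(0,1)$ and $\psi\in(0,\pi/2)$. Let*
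$$\Gamma=\{(\cos\psi,\ u\sin\psi,\ 0):\|u\|=1\}\subset\mathbb R\times\mathbb R^n\times\mathbb R^{d-n-1},$$
*and let $f$ be invariant under rotations of the middle block. As $d\to\infty$ with $n/d\to\varphi\in(0,1)$, every limit of the first coordinates of normalized critical points of $F_\rho$ equals $\cos\psi/\sqrt{1-v}$, where*
$$v=\sin^2\psi\qquad\text{or}\qquad v=\frac{\varphi}{1-\varphi}\cdot\frac{1-\rho}{\rho}<\sin^2\psi .$$

A minimizer corresponds to $v=0$. The value $v=\sin^2\psi$ means that the output has lost its entire middle block. It is the only possibility when $\rho\le\varphi/(\varphi+(1-\varphi)\sin^2\psi)$. For $\lambda_P=\lambda_X$ and $\gamma\downarrow0$, we have $\rho\to\beta$, so both the floor and this second transition are controlled by $\beta$.

## 4 When ORA Fails

ORA (Anonymous, 2027) uses

$$\eta_t=\min\left\{\eta_{\max},\ \sqrt{Kc_t}\,\|P_t\|/\|D_t\|\right\}.\tag{8}$$

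We assume $P_t\ne0$ for all large $t$. Rule (8) preserves this property once $Kc_t<1$ and $c_t<1$.

**Theorem 3** (Threshold for ORA). *Suppose Assumption 1 holds and the updates are tangent. Let $K,\eta_{\max}>0$ be arbitrary.*

- ***Weak forgetting.*** *If $\lambda_P<2\lambda_X$ and (3) holds, then $\mathcal E\cap\{f(X_t)\to f^*\}$ has probability zero from every initial state.*
- ***Strong forgetting.*** *If $\lambda_P>2\lambda_X$ and $\|\Pi\Sigma\|_{\rm op}<1$ on $\Gamma$, then it is locally attained that $\mathcal E$ holds, $f(X_t)\to f^*$, and*
$$\sqrt t\,\frac{\alpha\eta_t}{\|Y_t\|}\longrightarrow\frac{\alpha\sqrt K\,\lambda_X}{\lambda_P-\alpha\lambda_X}.\tag{9}$$

By (9), convergent ORA follows an inverse-square-root schedule on the sphere. Its constant depends on neither the loss nor $\eta_{\max}$.

**Why the threshold is two.** Weight decay gives $P_t$ a radial component, which ORA reads as progress. This keeps the learning rate large enough for the norm to shrink like $t^{-\lambda_X/\lambda_P}$. Under (8), diffusion competes with forgetting once the norm is of order $t^{-1/2}$. That scale is reached when $\lambda_X/\lambda_P>1/2$. Appendices C and D contain the proofs.

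## 5 Conclusion

In our setting, the ratio of forgetting to weight decay decides whether the SF output can converge, both for power-law schedules and for ORA. Below the threshold, lowering the peak learning rate does not restore convergence.

We do not cover internal momentum, the threshold cases, or $\gamma\ge1$. Assumption 1 allows one overall scale symmetry, rather than one per layer. It also excludes plain SGD along exact symmetry orbits, where diffusion is of higher order (Pashakhanloo & Koulakov, 2023). Our limits describe training after $Y_t$ has reached the minimizers, so they need not order hyperparameters as finite-horizon fits do.

## A Preliminaries

We write $\Delta V_t=V_{t+1}-V_t$ and often omit the step index. The letters $c,C$ without a step index denote positive constants.

### A.1 The Limit Map

By Assumption 1(a), $f-f^*$ decays exponentially along $\dot y=-\|y\|m(\hat y)$ near $\mathcal C$. For a smooth vector field, the limit map onto an exponentially attracting manifold of equilibria is smooth near that manifold (Fenichel, 1979). Hence $\Phi$ is smooth near $\mathcal C$. It is the identity on $\mathcal C$, is homogeneous of degree one, and is constant along the flow. Integrating Assumption 1(b) along the flow gives the second identity in

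$$D\Phi(y)\,m(\hat y)=0,\qquad \|\Phi(y)\|=\|y\|\big(1+O(\operatorname{dist}(\hat y,\Gamma)^3)\big).\tag{10}$$

Let $\mathcal N$ be the component containing $\Gamma$ of a small sublevel set of $f$ on the sphere, chosen so that (10) and Assumption 1(a) hold on it. We extend $\Phi$ from the cone over $\mathcal N$ to a smooth, homogeneous, nonvanishing map on $\mathbb R^d\setminus\{0\}$.

### A.2 The Examples

In the loss of Section 2, $V$ has full row rank at a minimizer. Thus $\dot V^\top V+V^\top\dot V=0$ forces $\dot V=\Omega V$ with $\Omega$ skew. The loss therefore grows quadratically away from its rotation orbit, and (3) holds with $e=(w_\star,0)/\|w_\star\|^2$.

Now take any loss with quadratic growth and $\dim\Gamma\ge1$, in dimension $d\ge3$. For Muon on $n\times p$ matrices with $n\le p$, let $U=\operatorname{polar}(\nabla f(\hat Y)+\sigma\Xi)/\sqrt n$, where $\Xi$ is standard Gaussian. The mean is a smooth odd function of $\nabla f$. By orthogonal equivariance, its derivative at zero is a scalar $a$. Gaussian integration by parts shows that $a$ is a positive multiple of the expected nuclear norm of $\Xi$. On $\Gamma$, orthogonal invariance gives $\Sigma=I/d$. This proves isotropy and Assumption 1.

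For normalized SGD with isotropic Gaussian noise in $\hat Y^\perp$, the mean is a positive multiple of $\nabla f$. On $\Gamma$, we have $\Sigma=(I-\hat Y\hat Y^\top)/(d-1)$, and $\Pi$ is an orthogonal projection. Assumption 1 holds, and $\|\Pi\Sigma\|_{\rm op}=1/(d-1)<1$.

### A.3 Contraction with Small Noise

**Lemma 1.** *Fix $\delta>0$. For $N\le t<T$, where $T$ is a stopping time, suppose*
$$\Delta V_t\le-g_t(V_t-w_t)+\xi_t.$$
*Here $V_t$ is bounded below, $g_t\in[0,1]$ is $\mathcal F_t$-measurable, and the $\xi_t$ are martingale differences with $\xi_t^2\le g_tt^{-\delta}$. With probability $1-o(1)$ as $N\to\infty$:*

- *$V_t\le\max\{V_N,\sup_{N\le s<t}w_s\}+o(1)$ for all $N\le t\le T$;*
- *$\limsup V_t\le\limsup w_t$ if $T=\infty$ and $\sum g_t=\infty$.*

*Proof.* Apply Hoeffding's lemma and Ville's inequality from step $s$, with exponential parameter $s^{\delta/2}$. Except with probability $\exp(-s^{\delta/4})$,
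$$\sum_{j=s}^t\xi_j\le s^{-\delta/4}\Big(1+\sum_{j=s}^tg_j\Big)\qquad\text{for all } s\le t<T.$$
Take a union bound over $s\ge N$. While $V-w\ge N^{-\delta/4}$, the total increase of $V$ is then at most $N^{-\delta/4}$. Since $g_t\le1$, one step overshoots a level above $w_t$ by at most $|\xi_t|$. This proves the first claim.

If $\sum g_t=\infty$, the same inequality forces $V_t$ below any level exceeding $\limsup w_t$ infinitely often. Applying the first argument from those steps proves the second claim. □

## B Schedules below the Threshold

Until Appendix B.4, we assume $\gamma>0$ and $\rho<1$. For $g\in C_c^\infty(\mathbb R^d\setminus\{0\})$, define

$$\mathcal A_zg(y)=\operatorname{tr}\big(\Sigma(\hat y)\nabla^2(g\circ\Phi)(y)\big)+\langle\nabla(g\circ\Phi)(y),z-y\rangle.$$

A *window* is an interval $I$ of steps with $\sum_I\ell_t\le1$. Limits over windows are taken as $\min I\to\infty$.

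### B.1 Bounds and Averaging

**Lemma 2.** *There is $L$, depending only on the problem and $\rho$ and nondecreasing in $\rho$, such that almost surely on $\mathcal E$, for each $\delta>0$ and $g$,*
$$\limsup_t\|z_t\|\le L,\qquad\limsup_I\sum_I\ell_t\Big(\|y_t\|^2+\frac1{\delta+\|y_t\|^2}\Big)\le L,\qquad\sum_I\ell_t\mathcal A_{z_t}g(y_t)\to0.$$

*Proof.* Fix a small $\epsilon$. By (10), a cutoff at distance $\epsilon$ from $\Gamma$ gives a function $Q$, homogeneous of degree two, such that

- $Q=\|\Phi\|^2$ when $\operatorname{dist}(\hat y,\Gamma)\le\epsilon$;
- $\nabla^2Q=2I+O(\epsilon)$ everywhere off the origin.

Fix a large $N$, condition on $\mathcal F_N$, and stop when $\operatorname{dist}(\hat Y_t,\Gamma)>\epsilon$. Every run in $\mathcal E$ is unstopped for some $N$. By (6) and $\langle\nabla Q,y\rangle=2Q$,

$$\Delta Q=\tau_t\big[\langle\nabla Q,z\rangle-2Q+2+O(\epsilon)+o(1)(1+\|z\|^2+Q)\big]+\xi_t,\tag{11}$$

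where $\xi_t=-\sqrt{2\tau_t}\langle\nabla Q,U_t\rangle$. By (10), $\xi_t$ is a martingale difference, and $\xi_t^2\le C\tau_tQ$.

*Upper bounds.* Let $H_t=\|z_t\|^2+(\ell_t/\tau_t)Q(y_t)$. The ratio $\ell_t/\tau_t\asymp t^{\gamma-1}$ decreases. Combine (6), (11), and $2\|z\|\sqrt Q\le\|z\|^2+Q$. For small $\epsilon$ and large $t$,

$$\Delta H_t\le\ell_t\Big[3-\frac{1-\rho}2(\|z\|^2+Q)\Big]+\frac{\ell_t}{\tau_t}\xi_t.\tag{12}$$

Taking expectations, the expected stopped sum of $\ell_sQ(y_s)$ over $N\le s\le t$ is $O(H_N+1+\log(t/N))$. The martingale in (12) therefore has total variance $O((H_N+1)N^{\gamma-1})$ and converges. Since $H_t\le\|z\|^2+Q$, we obtain $\limsup H_t\le6/(1-\rho)$. Summing (12) over a window bounds $\sum_I\ell_tQ$.

*Two summation rules.* If $G_t=O(\log t)$, summation by parts gives $\sum_I(\ell_t/\tau_t)\Delta G_t\to0$. Also, martingale differences of size $O(\sqrt{\tau_t})$ have a convergent sum after multiplication by $\ell_t/\tau_t$, because $\sum\ell_t^2/\tau_t<\infty$.

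*Bound near the origin.* Apply both rules to $G_t=\log(\delta+Q)$, which is $O(\log t)$ because $H_t$ is bounded. For small $\epsilon$, equation (11) and Assumption 1(b) bound its drift below by
$$\tau_t\Big[\frac{1-2\sigma_{\rm r}^2}{\delta+Q}-\frac{C\|z\|}{\sqrt{\delta+Q}}-2-o(1)\Big].$$
Here the first numerator is $2-4\sigma_{\rm r}^2$, reduced to absorb the errors from $\epsilon$. Young's inequality and the bound on $z$ give the claimed estimate, with a constant independent of $\delta$.

*Stationarity.* For $G_t=g(\Phi(y_t))$, Taylor's formula, (6), and (10) show that $\Delta G_t$ equals $\tau_t\mathcal A_{z_t}g(y_t)+o(\tau_t)$ plus a martingale difference of size $O(\sqrt{\tau_t})$. The two summation rules finish the proof. □

**Lemma 3.** *Almost surely on $\mathcal E$, the following holds. Interpolate $z_t$ in the clock $\sum_{j<t}\ell_j$. Every sequence of time translates tending to infinity has a subsequence converging locally uniformly to a path $z:\mathbb R\to\{\|z\|\le L\}$. There are probability measures $\mu_u$ on $\mathcal C$ such that, for almost every $u$ and all $g$,*

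$$z'(u)=\rho\int y\,d\mu_u-z(u),\qquad\int\mathcal A_{z(u)}g\,d\mu_u=0.\tag{13}$$

*The integral of $\int(\|y\|^2+\|y\|^{-2})\,d\mu_u$ over any unit interval is at most $L$.*

*Proof.* By (6), Lemma 2, and Cauchy–Schwarz, the translates are bounded and equicontinuous. Place mass $\ell_t$ at the pair consisting of the translated clock time and $y_t$. Lemma 2 makes these measures tight in $\mathbb R^d\setminus\{0\}$ on bounded time intervals, with $y$ uniformly integrable.

A subsequential limit has the form $du\,\mu_u(dy)$. On $\mathcal E$, each $\mu_u$ is carried by $\mathcal C$. Passing to the limit in (6) and Lemma 2, for a countable family of $g$ dense in the $C^2$ norm on compact sets, gives (13). Fatou's lemma gives the moment bound. □

### B.2 The Loss Floor

*Proof of (5) for $\gamma>0$.* Let $\mathcal P$ be the set of probability measures $\bar\mu(dz,dy)$ on $\{\|z\|\le L\}\times\mathcal C$ satisfying
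$$\int(\|y\|^2+\|y\|^{-2})\,d\bar\mu\le2L,\qquad\int\mathcal A_zg(y)\,d\bar\mu=0\quad\text{for all }g.$$
This set is weakly compact, and $\bar y=\int y\,d\bar\mu$ is continuous on it.

Solving (13) backwards gives $z(0)=\rho\bar y$ for
$$\bar\mu=\int_{-\infty}^0e^u\,\delta_{z(u)}\otimes\mu_u\,du\in\mathcal P.$$
Thus every limit point of $z_t$ is a positive multiple of some $\bar y$.

For $\bar\mu\in\mathcal P$, condition (3) gives $\langle e,\bar y\rangle=\int\|y\|\,d\bar\mu>0$, so $\bar y\ne0$. Suppose $f(\bar y)=f^*$. Then also $\langle e,\bar y\rangle=\|\bar y\|$. Equality in the triangle inequality forces $y$ to lie on a single ray, with direction $u_0\in\Gamma$.

Take $g(y)=\chi(\|y\|)\|\hat y-u_0\|^2$ with $\chi\ge0$. On that ray, $\nabla(g\circ\Phi)=0$ and
$$\mathcal A_zg(y)=2\chi(\|y\|)\|y\|^{-2}\operatorname{tr}(\Pi\Sigma\Pi^\top)(u_0).$$
By Assumption 1(c), this has positive integral for a suitable $\chi$. This contradicts $\bar\mu\in\mathcal P$.

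Hence $b(\rho)=\frac12\min\{1,\inf_{\mathcal P}(f(\bar y)-f^*)\}$ is positive, and (5) follows from $f(X_t)=f(z_t)$. The function $b$ is nonincreasing because $\mathcal P$ grows with $L$. □

*Proof that $\mathcal E$ is locally attained.* Since $\gamma>2\sigma_{\rm r}^2$, we can choose $q,A>0$ with
$$(q+2)\sigma_{\rm r}^2<1,\qquad1-\gamma<A<q\gamma/2.$$
Let $\Omega_N$ require $\|z_N\|<1$, $1<\|y_N\|<2$, and $\hat Y_N$ sufficiently close to $\Gamma$. Put $V_t=Q(y_t)^{-q/2}$. Stop when $\operatorname{dist}(\hat Y_t,\Gamma)>\epsilon$, when $H_t$ exceeds a large constant, or when $V_t>t^A$. By (12) and its variance bound, the second exit has probability $o(1)$.

Before stopping, $\theta_t:=\sqrt{2\tau_t}/\|y_t\|$ lies between $ct^{-1/2}$ and $t^{-\delta}$ for some $\delta>0$. The Hessian of $\|y\|^{-q}$ is $-q\|y\|^{-q-2}(I-(q+2)\hat y\hat y^\top)$. Thus, for small $\epsilon$,
$$\mathbb E[\Delta V_t\mid\mathcal F_t]\le\tau_t\big(-c\|y\|^{-q-2}+C\|y\|^{-q-1}+C\|y\|^{-q}\big)\le C\tau_t.$$
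The maximal inequality for $t^{-A}V_t$ bounds the probability of the third exit by $O(N^{1-\gamma-A})$.

Finally, scale invariance removes the radial drift in (6), so Assumption 1(a) gives
$$\Delta f(Y_t)\le-c\theta_t\big(f(Y_t)-f^*-o(1)\big)+\xi_t',$$
where $\xi'_t=O(\theta_t)$ is a martingale difference. With probability $1-o(1)$, Lemma 1 excludes the first exit and gives $f(Y_t)\to f^*$. □

### B.3 The Free Energy

*Proof of Theorem 2.* Differentiating (10) on $\mathcal C$ gives $D\Phi\,\nabla^2f=0$. Thus $D\Phi$ is the orthogonal projection onto the tangent space of $\mathcal C$.

For test functions $g_1,g_2$, let $G_i=g_i\circ\Phi$, cut off outside a small conical neighborhood of $\mathcal C$. Integration by parts gives
$$\int\big(G_1\operatorname{tr}\nabla^2G_2+\langle\nabla G_1,\nabla G_2\rangle\big)e^{-(f-f^*)/h}dy=\frac1h\int G_1\langle\nabla G_2,\nabla f\rangle e^{-(f-f^*)/h}dy.$$
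By isotropy and (10), $\langle\nabla G_2,\nabla f\rangle=O(\operatorname{dist}(\hat y,\Gamma)^3)$. Divide by $h^{\operatorname{codim}\mathcal C/2}$ and let $h\downarrow0$. By Laplace's method, the right side vanishes and the weight on the left converges to a multiple of $\Lambda$.

Let $\pi_z$ be the probability measure proportional to $e^{-d\|y-z\|^2/2}\Lambda(dy)$. Replacing $g_1$ by $g_1e^{-d\|y-z\|^2/2}$ and using $\Sigma=I/d$, we get
$$\int g_1\,\mathcal A_zg_2\,d\pi_z=-\frac1d\int\langle\nabla_{\mathcal C}g_1,\nabla_{\mathcal C}g_2\rangle\,d\pi_z.$$
Hence $\mathcal A_z$ is a weighted Laplacian on $\mathcal C$.

By elliptic regularity, the measure $\mu_u$ in (13) has a smooth density $w\ge0$ with respect to $\pi_{z(u)}$, and $\mathcal A_{z(u)}w=0$. Testing against $\chi^2/(1+w)$ gives
$$\int\chi^2\|\nabla_{\mathcal C}\log(1+w)\|^2\,d\pi_{z(u)}\le4\int\|\nabla_{\mathcal C}\chi\|^2\,d\pi_{z(u)}.$$
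Assumption 1(b) gives $d\ge3$, so the right side tends to zero for suitable radial cutoffs $\chi\uparrow1$. Since $\mathcal C$ is connected, $\mu_u=\pi_{z(u)}$.

Equation (13) now reads $z'=-\rho\nabla F_\rho(z)$. If every limit of the translates of a bounded, uniformly continuous path solves a smooth gradient flow, then all limit points of the path are critical. This follows from Benaïm (1999, Theorems 3.2 and 5.7 and Proposition 6.4) and Sard's theorem. □

*Proof of Corollary 1.* A critical point satisfies $z=\rho\,\mathbb E_{\pi_z}y$. Radial integration by parts gives $\mathbb E\|y\|^2=1+\langle z,\mathbb Ey\rangle$, so $\|z\|^2\le\rho^2/(1-\rho)$.

Write $z=(z_0,z_1,0)$ and pass to a subsequence on which $z_0$ and $\|z_1\|$ converge. Let $R=\|y\|$, and let $x$ be the component of $u$ along $z_1$, or along any fixed direction if $z_1=0$. The measure $\nu$ is uniform. Up to normalization, the log density of $(R,x)$ divided by $d$ therefore tends to
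$$\log R+\frac\varphi2\log(1-x^2)-\frac{R^2}2+R\big(z_0\cos\psi+x\|z_1\|\sin\psi\big).$$
This is strictly concave in $(R,Rx)$, so $(R,x)$ concentrates at its unique stationary point. In the limit, $z_0=\rho R\cos\psi$ and $\|z_1\|=\rho Rx\sin\psi$.

With $v=(1-x^2)\sin^2\psi$, the stationarity equations become
$$R^2(1-\rho+\rho v)=1,\qquad x(\varphi-\rho R^2v)=0.$$
Solving them gives the two values of $v$. Finally, $z_0/\|z\|=\cos\psi/\sqrt{1-v}$. □

### B.4 Constant Learning Rates

*Proof of Theorem 1 for $\gamma=0$.* Now $\tau=\eta\lambda_P$ is constant. Since the updates are tangent, take $Q=\|y\|^2$, for which $\xi_t=0$, and stop on leaving $\mathcal N$. The proof of Lemma 2 is unchanged if $o(1)$ denotes an error that vanishes as $t\to\infty$ and then $\tau\to0$.

Apply its summation rules also to $G=\chi(\|y\|)(f-f^*)$, with $\chi\ge0$ compactly supported in $(0,\infty)$. The drift is $-\sqrt{2\tau}\,\chi\langle\nabla f(\hat y),m\rangle/\|y\|+O(\tau)$. Hence
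$$\limsup_I\sum_I\ell_t\,\chi(\|y_t\|)\operatorname{dist}(\hat y_t,\Gamma)^2=O(\sqrt\tau).$$

Suppose (5) fails with positive probability for a sequence $\tau^{(i)}\to0$. For each $i$, choose a failing run that satisfies these estimates, and a sufficiently late step with $X_t=0$ or $f(X_t)<f^*+b(\rho)$. The proof of Lemma 3 applies to the translates at these steps. The last display places the limit measures on $\mathcal C$. We obtain $\bar\mu\in\mathcal P$ with $f(\bar y)\le f^*+b(\rho)$, contradicting the definition of $b$. □

The event in this part can have probability one. Suppose $\langle\nabla f,U\rangle\ge c$ always near the boundary of $\mathcal N$, as for normalized SGD with small bounded noise. From a late start with $\|y\|$ and $\|z\|$ of order one, (12) bounds $H_t$ and (11) bounds $Q$ below. Angular steps are then $O(\sqrt\tau)$, and for small $\tau$ they decrease $f$ near the boundary.

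## C Convergence above the Threshold

*Proof of the last parts of Theorems 1 and 3.* For a schedule, set $\iota=0$ and $\bar\eta_t=\eta_t$. For ORA, set $\iota=1$ and $\bar\eta_t=\sqrt{Kc_t}\|P_t\|$. Define
$$\theta=\frac{\alpha\bar\eta}{\|Y\|},\quad n(y)=\hat y-\Psi(y),\quad a=\Psi(Y)-\Psi(X),\quad r=\frac{\|\Phi(Y)\|}{\|X\|}.$$
The distance $\vartheta=\|\hat X-\hat Y\|$ is at most $\|a\|+\|n(X)\|+\|n(Y)\|$.

Fix a small $\epsilon$. Let $T$ be the first step at which $\hat Y\notin\mathcal N$ or one of the following fails:

$$f(Y)-f^*\le\epsilon^4,\qquad\|n(X)\|\le\epsilon^{3/2},\qquad\|a\|\le\epsilon,\qquad|r-r_*|\le\epsilon.\tag{14}$$

Let $\Omega_N$ require these bounds strictly with halved right sides, $\hat Y_N$ in the interior of $\mathcal N$, and $N^{-\omega}<\|X_N\|<2N^{-\omega}$. It contains states with $\hat X_N\in\Gamma$ and $Y_N=r_*X_N$.

Before $T$, (2) gives $\Delta\log\|X\|=-(\omega+O(\epsilon))/t$, so $\|X_t\|=t^{-\omega+O(\epsilon)}$. For a schedule, $2\omega<\gamma<1$. For ORA, $\omega<1/2$ and $\bar\eta\asymp\|X\|/\sqrt t$. In both cases, for some $\delta>0$,
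$$t^{-1}\le t^{-\delta}\bar\eta,\qquad\theta^2\le t^{-\delta}\bar\eta,\qquad\bar\eta\le t^{-\delta}\theta.$$

For ORA the cap is inactive, and $\|D\|^{-1}=1+\lambda_Pr_*\langle U,X\rangle/\alpha+O(\|X\|^2)$. Consequently, in both cases,
$$\Delta Y=-\alpha\bar\eta U+\bar\eta\lambda_P\big(r_*(I-\iota UU^\top)X-Y\big)+o(\bar\eta\|Y\|).$$

For a smooth scale-invariant map $G$, we have $DG(\hat Y)\hat Y=0$ and $DG(\hat Y)\hat X=G(X)-G(Y)+O(\vartheta^2)$. The same holds with $X$ and $Y$ exchanged. In particular, by (10),
$$\mathbb E[\Delta a\mid\mathcal F_t]=-q_t\big(a+\iota\,\Pi\Sigma(\hat X-\hat Y)+O(\vartheta^2)+o(1)\big),\qquad q_t=\bar\eta\lambda_Pr_*\frac{\|X\|}{\|Y\|}.$$
We use $\|\Pi\Sigma\|_{\rm op}<1$ when $\iota=1$. Applying the same expansion to $f$, $n$, and $\|\Phi\|$ gives

$$\begin{aligned}\Delta f(Y)&\le-c\theta\big(f(Y)-f^*-o(1)\big)+\xi^{(1)},\\ \Delta\|a\|^2&\le-cq_t\big(\|a\|^2-C\|n(X)\|^2-C\|n(Y)\|^2-o(1)\big)+\xi^{(2)},\\ \Delta\|n(X)\|&\le-\kappa_t\tfrac{\|Y\|}{\|X\|}\big(\|n(X)\|-\|n(Y)\|-C\vartheta^2-o(1)\big),\\ \Delta r&=-\bar\eta\lambda_P\big(r-r_*+O(\vartheta^2+\|n(Y)\|^2)+o(1)\big)+\xi^{(3)}.\end{aligned}$$

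The $\xi^{(j)}$ are martingale differences of size $O(\theta)$, so Lemma 1 applies to each line. For the last line, apply it to both signs of $r-r_*$.

Since $\|n(Y)\|^2\le C(f(Y)-f^*)$, the four quantities in (14) are driven toward levels $o(1)$, $O(\epsilon^2)$, $O(\epsilon^{3/2})$, and $O(\epsilon^2)$, respectively. For small $\epsilon$, each level is below half its threshold. Hence $T=\infty$ with probability $1-o(1)$.

The second claim of Lemma 1 now gives $f(Y_t)\to f^*$, followed by
$$\limsup\|a\|\le C\limsup\|n(X)\|,\qquad\limsup\|n(X)\|\le C\limsup\vartheta^2.$$
Thus $\limsup\vartheta\le C\limsup\vartheta^2$. Since $\vartheta=O(\epsilon)$, this forces $\vartheta\to0$. It follows that $f(X_t)\to f^*$ and $r\to r_*$. Finally, $\|P\|/\|Y\|\to\omega/r_*$, which gives (9). □

## D ORA below the Threshold

Assume $\omega>1/2$. Define
$$R_t=\max\{\|X_t\|,\|Y_t\|\},\qquad p_t=\|P_t\|/R_t,\qquad\zeta_t=\log(\|Y_t\|/\|X_t\|).$$
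By (8), $\|\Delta Y\|\le C\|P\|/\sqrt t$ and $\|\Delta X\|\le C\|P\|/t$.

### D.1 Reaching the Noise Scale

A run *stalls* if $X_t$ and $Y_t$ converge to the same nonzero limit and, for large $t$,
$$\|P_t\|\asymp\zeta_t>0,\qquad-\Delta\zeta_t\asymp\zeta_t/\sqrt t,$$
with constants that may depend on the run.

**Lemma 4.** *There is $C_0$ such that, for any sequence of unit tangent updates, the run either stalls or satisfies $\liminf\sqrt t\,R_t\le C_0$.*

*Proof.* Suppose $\sqrt tR_t\ge C_0$ for all large $t$, and choose $q\in(r_*,1-\alpha/2)$.

When $\|Y\|\ge q\|X\|$, equation (2) gives $\langle D,Y\rangle\ge c\|Y\|^2$. Together with $\big|\|D\|-1\big|\le CR$, this gives $\|D\|\asymp1+R$. The cap is then inactive for large $t$. Expanding $\|Y_{t+1}\|^2$ gives

$$\eta_t\asymp\frac{p_t\min\{R_t,1\}}{\sqrt t}\ge\frac{C_0p_t}t,\qquad\Delta\log\|Y\|\le-c\eta_t+\frac{Cp_t}t.\tag{15}$$

The implied constants do not depend on $C_0$, which we take large. There are two consequences.

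- If $\|Y\|>2\|X\|$, then $p_t\ge1/2$ and $\Delta\log\|Y\|\le-1/t$. The run cannot stay in this region forever.
- If $q\le\|Y\|/\|X\|\le2$, then $\Delta\zeta_t\le-c\eta_t$.

Suppose the ratio $\|Y\|/\|X\|$ falls below $q$ infinitely often. Its steps tend to zero while it is bounded, so its limit superior is at most $q$. By (2), $R_t\le t^{-(1-q)/\alpha+o(1)}=o(t^{-1/2})$, a contradiction.

The ratio therefore eventually stays in $[q,2]$, and $\sum\eta_t<\infty$. By (15), $\sum p_t/t<\infty$, so $X_t$ has a nonzero limit. Then $\sum\|P_t\|/\sqrt t<\infty$, so $P_t$ converges and its limit is zero. Finally,
$$-\Delta\zeta_t\asymp\frac{\|P_t\|}{\sqrt t},\qquad\|P_t\|\le C\sum_{s\ge t}\frac{\|P_s\|}{\sqrt s}\le C'\zeta_t\le C''\|P_t\|.$$
The run stalls. □

**Lemma 5.** *Almost surely on $\mathcal E$, the run does not stall.*

*Proof.* Fix a small $\epsilon$. For an integer $B$, let $\mathcal S_B$ be the event that for all $j\ge B$,

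- $\operatorname{dist}(\hat Y_j,\Gamma)\le\epsilon$ and $0<\zeta_j\le1/j$;
- $\|X_j\|$, $\|P_j\|/\zeta_j$, and $-\sqrt j\,\Delta\zeta_j/\zeta_j$ lie in $[1/B,B]$.

These events cover the stalled runs in $\mathcal E$. Fix $B$ and a large $t$, condition on $\mathcal F_t$, and stop when one of the conditions is seen to fail. Let $M$ be the stopped sum of the centered increments of $\Psi(Y_j)$ over $j\ge t$. Put $v=\zeta_tt^{-1/4}$.

Before stopping, $\zeta_j\le\zeta_te^{-c(\sqrt j-\sqrt t)}$, and the increments are $O(\zeta_j/\sqrt j)$. Burkholder's inequality gives $\mathbb E[\|M\|^4\mid\mathcal F_t]\le Cv^4$.

Tangency makes $\|D_j\|$ equal to an $\mathcal F_j$-measurable quantity times $1+O(\zeta_j)$. By Assumption 1(c), each increment thus has conditional variance at least $c\zeta_j^2/j$. On $\mathcal S_B$, we have $\zeta_j\asymp\zeta_t$ for the first $\sqrt t$ steps. Hence
$$\mathbb E[\|M\|^2\mid\mathcal F_t]\ge cv^2\,\mathbb P(\mathcal S_B\mid\mathcal F_t).$$

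By (2) and (10), the conditional means of the increments are $O(\zeta_j/j+\zeta_j^2/\sqrt j)$. They sum to $o(v)$, as do the movements of $X_j$. Since $X_\infty=Y_\infty$ on $\mathcal S_B$, on that event
$$M=\Psi(X_t)-\Psi(Y_t)+o(v).$$

If $\mathbb P(\mathcal S_B)>0$, Lévy's zero–one law gives $\mathbb P(\mathcal S_B\mid\mathcal F_t)\to1$ on $\mathcal S_B$. The conditional law of $M/v$ then concentrates at a point. This contradicts its zero mean, its variance bounded below, and its bounded fourth moment. □

### D.2 Diffusion at the Noise Scale

*Proof of Theorem 3 for weak forgetting.* Work on $\mathcal E\cap\{f(X_t)\to f^*\}$. By Lemmas 4 and 5, almost surely $\liminf\sqrt tR_t\le C_0$. By (2) and (3), the scalar $x_t=\langle e,X_t\rangle$ satisfies

$$x_t=(1+o(1))\|X_t\|,\qquad x_{t+1}=(1-\kappa_t)x_t+(1+o(1))\kappa_t\|Y_{t+1}\|.\tag{16}$$

Whenever $\sqrt tR_t\le16C_0$, we have $\|D_t\|=1+O(t^{-1/2})$ and $\eta_t=O(1/t)$. Tangency then gives

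$$\Delta\|Y\|^2=(1+o(1))\frac{\alpha^2K\|P\|^2}t+O\Big(\frac{\|Y\|R}t\Big),\qquad\|\Delta X\|=O(R/t).\tag{17}$$

*Returns to the noise scale.* Fix a small $q_0>0$. Call step $t$ *active* if
$$\sqrt tR_t\le8C_0,\qquad q_0\le\|Y_t\|/\|X_t\|\le1-\alpha/8.$$
Suppose $\sqrt tR_t\le4C_0$ and the ratio is below $q_0$. By (17), its square increases by at least $c/t$ per step. An active step follows within $O(q_0^2t)$ steps.

If there were only finitely many active steps, then eventually $\sqrt t\|X_t\|\le4C_0$ would imply $\|Y_t\|>(1-\alpha/8)\|X_t\|$. By (16), whenever $\sqrt t\,x_t\le3C_0$, this quantity would either cross $3C_0$ or grow by a factor of at least $1+1/(4t)$. Since $x_{t+1}\ge(1-\kappa_t)x_t$, we would get $\liminf\sqrt t\,x_t\ge3C_0$. This is a contradiction, so there are infinitely many active steps.

*Alignment on windows.* Select successive disjoint windows $[t_j,(1+\delta)t_j]$, each beginning at the first active step after the preceding window. For small $\delta$, (17) ensures that throughout each window
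$$\|X\|\asymp\|Y\|\asymp\|P\|\asymp R_{t_j},\qquad\sqrt tR_t\le16C_0.$$
By (2) and (16),
$$\Delta(x_t-\|X_t\|)=\kappa_t\|Y_t\|\big(1-\langle\hat X_t,\hat Y_t\rangle\big)+o(\kappa_tR_t).$$
The quantity $x_t-\|X_t\|$ is $o(R_t)$ at both ends of a window. Therefore the window averages of $A_t=\|\Psi(Y_t)-\hat X_t\|^2$ tend to zero.

*The contradiction.* On each window,
$$\Delta\Psi(Y)=-\theta_t\Pi U_t+O(1/t),\qquad\Delta\hat X=O(1/t),$$
where $\theta_t=\alpha\sqrt{Kc_t}\|P_t\|/\|Y_t\|\asymp t^{-1/2}$ is $\mathcal F_t$-measurable. For large $t$, equation (10) and Assumption 1(c) give

$$\mathbb E[\Delta A_t\mid\mathcal F_t]\ge\big(c-C\sqrt{A_t}\big)/t,\qquad|\Delta A_t|\le C/\sqrt t.\tag{18}$$

Let $\chi_t$ be the tent function of height one on each window, vanishing at its ends. Summation by parts over the first $J$ windows gives $\sum\chi_t\Delta A_t=o(J)$, because the window averages of $A_t$ vanish.

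By (18), however, the conditional means contribute at least $cJ-o(J)$ to this sum. The centered terms form a martingale with bounded variance per window, so they contribute $o(J)$ almost surely. These estimates are incompatible, and the event has probability zero. □
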